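# Dynamic Programming and the Maximum Principle under State Constraints without Inward Pointing Conditions

Claude

*Autonomous unpublished manuscript*

We study Mayer's problem for a Lipschitz differential inclusion with a Lipschitz state constraint and a lower semicontinuous final cost. No inward pointing condition is imposed, so the value function may be discontinuous all along the optimal trajectory. Under one condition at the initial point, which follows from calmness, we find a single multiplier, possibly abnormal, whose adjoint vector and Hamiltonian give normals to the epigraph of the value function along the trajectory. The normal cone used is contained in Clarke's. Under a qualification on abnormal multipliers, calmness gives a normal multiplier, and we determine exactly when the relations can hold with a multiplier that does not vanish at the initial time.

## 1. Introduction

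Let $t_0<T$ and $x_0\in\mathbf R^n$, and let

$$\psi:\mathbf R^n\to\mathbf R\cup\{+\infty\},\qquad F:[t_0,T]\times\mathbf R^n\rightsquigarrow\mathbf R^n,\qquad g:[t_0,T]\times\mathbf R^n\to\mathbf R .$$

We are concerned with the absolutely continuous solutions of

$$x'(t)\in F(t,x(t))\ \text{ a.e.},\qquad g(t,x(t))\le0\ \ \forall t, \tag{1.1}$$

and with the problem

$$\min\{\psi(x(T))\mid x\text{ solves (1.1) on }[t_0,T],\ x(t_0)=x_0\}. \tag{1.2}$$

Control systems correspond to $F(t,x)=f(t,x,U(t))$, and final constraints are included in $\psi$. The value function and the Hamiltonian are

$$V(s,y)=\inf\{\psi(x(T))\mid x\text{ solves (1.1) on }[s,T],\ x(s)=y\},\qquad H(t,x,q)=\sup_{v\in F(t,x)}\langle q,v\rangle ,$$

with $\inf\emptyset=+\infty$. We write $B$ for the closed unit ball, $N_A$ for the limiting normal cone to $A$ and $\partial$ for Clarke's generalized gradient.

Our starting point is the following form of the maximum principle, due to R. B. Vinter and H. Zheng (see [18] and [17, Theorem 10.3.1]).

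**Theorem 1.1.** *Let $y_*$ be a $W^{1,1}$-local minimizer of a Lipschitz cost $\ell(y(t_0),y(T))$ under the constraints $y'\in\Phi(t,y)$, $b(t,y(t))\le0$ and $(y(t_0),y(T))\in\Gamma$. Suppose that $\Gamma$ is closed and that $\Phi$, $b$ satisfy hypotheses* (H1), (H2) *of Section 2 along $y_*$. Then there are $c\ge0$, an absolutely continuous $P$ and a positive Radon measure $\mu$, not all zero, and a Borel function $\gamma$ such that, with $\Pi(t)=P(t)+\int_{[t_0,t)}\gamma\,d\mu$:*

(i) $P'(t)\in\mathrm{co}\{\xi\mid(\xi,\Pi(t))\in N_{\mathrm{Graph}\,\Phi(t,\cdot)}(y_*(t),y_*'(t))\}$ *a.e.;*

(ii) $\langle\Pi(t),v-y_*'(t)\rangle\le0$ *for all $v\in\Phi(t,y_*(t))$, a.e.;*

(iii) $\big(P(t_0),-P(T)-\int_{[t_0,T]}\gamma\,d\mu\big)\in(c\,\partial\ell+N_\Gamma)(y_*(t_0),y_*(T))$;

(iv) $\gamma(t)\in\mathrm{co}\{\lim\gamma_m\mid\gamma_m\in\partial_yb(t_m,y_m),\ (t_m,y_m)\to(t,y_*(t)),\ b(t_m,y_m)>0\}$ *$\mu$-a.e.*

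Let $\bar x$ be optimal for (1.2) and let $q$ denote the adjoint function, including the contribution of the measure. One wishes to give a meaning to the partial and full sensitivity relations

$$-q(t)=\nabla_xV(t,\bar x(t)),\qquad\big(H(t,\bar x(t),q(t)),-q(t)\big)=\nabla V(t,\bar x(t)). \tag{1.3}$$

Without state constraints this was done with generalized gradients in [11], [16] and with superdifferentials in [7].

K.-E. Kim [14, Theorems 3.4 and 3.5] treated smooth constrained systems under two hypotheses. The first makes the linearized constraint invariant under the linearized dynamics [14, (3.1)]. The second asks for a strictly feasible linearized solution [14, (3.3)]. The conclusion is a superdifferential inequality on a cone of directions. The vector which appears in it is the adjoint corrected by two terms, and these cancel the contribution of the measure.

A. Cernea and H. Frankowska [8] related the adjoint of a constrained inclusion to generalized derivatives of $V$, in particular at the initial point. Versions of (1.3) for $q$ itself were obtained in [3], [12] and by P. Bettiol, H. Frankowska and R. B. Vinter [2], whose result is the closest to ours. They found one adjoint satisfying both relations in terms of Clarke's gradients. These three papers assume an inward pointing condition, which makes $V$ Lipschitz on the constraint set and excludes constraints of higher order. Superdifferential relations for constrained problems of the calculus of variations are proved in [6]. When controllability is lacking, [4] and [13] replace $V$ by the more regular value function of an auxiliary problem.

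We keep the function $V$ and remove the inward pointing condition. Suppose that $V(t_0,\cdot)$ is calm at $x_0$, or only that condition (3.4) below holds. Our main result, Theorem 3.5, gives one multiplier, with cost multiplier $\lambda\ge0$, such that

$$(-q(t),-\lambda)\in N^{C(t)}V_x(t,\bar x(t))\quad\text{whenever }\mu(\{t\})=0, \tag{1.4}$$

$$\big(H(t,\bar x(t),q(t)),-q(t),-\lambda\big)\in N^{\mathcal C(t)}V(t,\bar x(t))\quad\text{a.e.} \tag{1.5}$$

A version of (1.4) holds at the atoms of $\mu$ as well. The cones on the right are contained in Clarke's normal cones to the epigraphs of $V(t,\cdot)$ and $V$.

If no multiplier has both $\lambda=0$ and zero initial adjoint, calmness gives $\lambda=1$, and we obtain a necessary and sufficient condition for the relations to hold nontrivially at $t_0$ (Corollary 3.6). In the Lipschitz case we recover normal relations of the type proved in [2] (Corollary 3.7). The same method extends the two theorems of [14] to problems satisfying neither of their hypotheses (Theorem 3.3).

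The idea of enlarging the system by additional velocities comes from F. H. Clarke and R. B. Vinter [11]. We add such velocities only near finitely many times, and we tighten the state constraint. The resulting margin takes the place of the estimates on neighbouring feasible trajectories which inward pointing conditions provide.

## 2. Hypotheses and Definitions

Throughout, $\bar x$ is an optimal solution of (1.2) with finite cost. We assume that for some $r>0$, $l\ge0$ and $\kappa\in L^1(t_0,T)$:

**(H1)** $F$ is Lebesgue$\times$Borel measurable with nonempty values, $F(t,\cdot)$ has closed graph, and $F(t,x_1)\subset F(t,x_2)+\kappa(t)|x_1-x_2|B$ for $x_1,x_2\in\bar x(t)+rB$.

**(H2)** $g$ is upper semicontinuous, and $g(t,\cdot)$ is $l$-Lipschitz on $\bar x(t)+rB$.

**(H3)** $\psi$ is lower semicontinuous.

Set $\bar z=\psi(\bar x(T))$, $\bar y(t)=(\bar x(t),\bar z)$ and $A(t)=\mathrm{epi}\,V(t,\cdot)$. The function $V$ is nondecreasing along solutions of (1.1), and $V(t,\bar x(t))=\bar z$ for all $t$. Arcs are normed by $\|y\|=|y(t_0)|+\int|y'|$. We denote by $\mathcal R$ the set of $t\in(t_0,T)$ at which $\bar x$ is differentiable.

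We shall use Filippov's theorem [1, Theorem 10.4.1] in the following form. Let $\xi$ be an arc on $[a,b]$ with $|\xi-\bar x|\le r/2$, let $s\in\{a,b\}$ and $x_s\in\mathbf R^n$, and suppose that

$$d:=e^{\|\kappa\|_1}\Big(|x_s-\xi(s)|+\int_a^b\mathrm{dist}(\xi'(t),F(t,\xi(t)))\,dt\Big)<r/2 .$$

Then $x'\in F(t,x)$ has a solution on $[a,b]$ with $x(s)=x_s$ and $|x-\xi|\le d$.

For $0<\epsilon<r$ set

$$G_\epsilon(t)=\overline{\mathrm{co}}\bigcup\{\partial_xg(s,x)\mid|s-t|\le\epsilon,\ |x-\bar x(s)|\le\epsilon,\ g(s,x)\ge-\epsilon\},\qquad G(t)=\bigcap_\epsilon G_\epsilon(t).$$

These are compact convex subsets of $lB$, and

$$G_{\epsilon'}(s)\subset G_\epsilon(t)\quad\text{if }|s-t|+\epsilon'\le\epsilon. \tag{2.1}$$

The set $G(t)$ is nonempty exactly on $S=\{t\mid g(t,\bar x(t))=0\}$. It is contained in the set $\bar\partial_xg(t,\bar x(t))$ used in [14]. On $S$ it equals $\{\nabla_xg(t,\bar x(t))\}$ if $\nabla_xg$ is continuous, and $\partial g(\bar x(t))$ if $g$ does not depend on $t$. We introduce the open convex cones

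$$C(t)=\{\zeta\mid\langle\gamma,\zeta\rangle<0\ \ \forall\gamma\in G(t)\},\qquad\mathcal C(t)=\{(a,a\bar x'(t)+\zeta)\mid a\in\mathbf R,\ \zeta\in C(t)\},$$

the second for $t\in\mathcal R$. Thus $C(t)=\mathbf R^n$ for $t\notin S$, and $C(t)\ne\emptyset$ if and only if $0\notin G(t)$.

**Definition 2.1.** Let $\lambda\ge0$, an absolutely continuous $p$ and a positive Radon measure $\mu$ be not all zero, and let $\nu$ be a Borel function with $\nu(t)\in G(t)$ $\mu$-a.e. Put

$$q(t)=p(t)+\int_{[t_0,t)}\nu\,d\mu,\qquad q(T+)=p(T)+\int_{[t_0,T]}\nu\,d\mu .$$

We call $(\lambda,p,\mu,\nu)$ a *multiplier* if

$$\begin{aligned}&p'(t)\in\mathrm{co}\{\xi\mid(\xi,q(t))\in N_{\mathrm{Graph}\,F(t,\cdot)}(\bar x(t),\bar x'(t))\}\quad\text{a.e.},\\&\langle q(t),\bar x'(t)\rangle=H(t,\bar x(t),q(t))\quad\text{a.e.},\\&(-q(T+),-\lambda)\in N_{\mathrm{epi}\,\psi}(\bar y(T)).\end{aligned}$$

Multipliers on a subinterval $[t,T]$ are defined in the same way. We also set

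$$Q(t)=q(t)+\mu(\{t\})\,\mathrm{co}(G(t)\cup\{0\}).$$

We have $Q(t)=\{q(t)\}$ outside a countable set. For smooth $g$, $Q(t)$ is the segment joining the values of $q$ before and after its jump at $t$. Hypothesis (H1) implies $|p'|\le\kappa|q|$ a.e. If $0\in G(t)$ for some $t$, trivial multipliers exist, as in any maximum principle with state constraints.

**Remark 2.2.** Let $F=f(t,x,U(t))$, where $f$ is measurable in $t$, continuous in $(x,u)$ and $\kappa(t)$-Lipschitz in $x$, and $U$ is measurable with nonempty compact values. Let $\bar u$ be a control generating $\bar x$. Add a scalar state on which $g$ and $\psi$ do not depend, and take the velocity set

$$\{(f(t,x,\bar u(t)),0)\}\cup\big(F(t,x)\times\{1\}\big).$$

The value function is unchanged and the new component of the adjoint is zero. Near the reference velocity only the first branch is present, so the multipliers of this problem satisfy Clarke's adjoint inclusion $-p'\in\partial_xf(t,\bar x,\bar u)^*q$. Hence our results also hold with the maximum principle in the form used in [14].

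**Lemma 2.3.** *Let $t\in[t_0,T]$.*

(i) *If $Y\subset C(t)$ is compact, there is $\delta>0$ such that $g(s,\bar x(s)+h\zeta)<0$ for $|s-t|\le\delta$, $0<h\le\delta$ and $\zeta\in Y$.*

(ii) *Let $h_k\to0^+$, $\zeta_k\to\zeta\in C(t)$ and $s_k,s_k'\to t$ in $[t_0,T]$. For large $k$, system* (1.1) *has a solution $x_k$ on the interval with endpoints $s_k,s_k'$ such that*

$$x_k(s_k)=\bar x(s_k)+h_k\zeta_k,\qquad x_k(s_k')=\bar x(s_k')+h_k\zeta+o(h_k).$$

**Proof.** (i) By compactness there is $\epsilon$ such that $\langle\gamma,\zeta\rangle<0$ on $G_\epsilon(t)\times Y$. Suppose that $\delta$ is small and $g(s,\bar x(s)+h\zeta)\ge0$. Then $g(s,\cdot)\ge-\epsilon$ on the segment from $\bar x(s)$ to $\bar x(s)+h\zeta$. Lebourg's mean value theorem [9, Theorem 2.3.7] gives $\gamma\in G_\epsilon(t)$ with

$$h\langle\gamma,\zeta\rangle=g(s,\bar x(s)+h\zeta)-g(s,\bar x(s))\ge0,$$

a contradiction.

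(ii) Apply Filippov's theorem to $\xi=\bar x+h_k\zeta_k$. The integral in $d$ is at most $h_k|\zeta_k|\,|\int_{s_k}^{s_k'}\kappa|=o(h_k)$. The solution obtained satisfies the state constraint by (i). □

Let $\varphi:\mathbf R^m\to\mathbf R\cup\{\pm\infty\}$ be finite at $x$, and write $\Delta_h(v)=(\varphi(x+hv)-\varphi(x))/h$. The contingent hypoderivative and the adjacent epiderivative [1] are

$$D_\downarrow\varphi(x)(v)=\limsup_{h\to0^+,\,v'\to v}\Delta_h(v'),\qquad D^\flat_\uparrow\varphi(x)(v)=\sup_{\epsilon>0}\ \limsup_{h\to0^+}\ \inf_{|v'-v|\le\epsilon}\Delta_h(v').$$

The generalized superdifferential of [14] is

$$\partial_+^C\varphi(x)=\{\xi\mid D_\downarrow\varphi(x)(v)\le\langle\xi,v\rangle\ \ \forall v\in C\}.$$

We call $\varphi$ *calm* at $x$ if, for some $M\ge0$, $\varphi(x')\ge\varphi(x)-M|x'-x|$ for all $x'$ near $x$.

**Definition 2.4.** For a sequence $\mathbf h=(h_k)$ with $h_k\to0^+$, let $L_{\mathbf h}$ be the closed set of all $w\in\mathbf R^{m+1}$ such that

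$$\mathrm{dist}\big((x,\varphi(x))+h_kw,\ \mathrm{epi}\,\varphi\big)=o(h_k).$$

Let $C\subset\mathbf R^m$ be an open convex cone and $\Omega=C\times\mathbf R$. We denote by $T^C\varphi(x)$ the set of $v\in\mathbf R^{m+1}$ such that, for all $\mathbf h$ and all $s\ge0$,

$$w\in L_{\mathbf h}\cap\Omega,\quad w+sv\in\Omega\quad\Longrightarrow\quad w+sv\in L_{\mathbf h}.$$

Its negative polar cone is denoted by $N^C\varphi(x)$, and $\partial^C\varphi(x)=\{\xi\mid(\xi,-1)\in N^C\varphi(x)\}$.

This is a version, relative to $C$, of the tangent cone of Michel and Penot [15]; compare also the convex kernels of tangent cones in [1]. As in [14], the symbol $V_x$ indicates that a construction is applied to $V(t,\cdot)$.

**Proposition 2.5.** *The set $T^C\varphi(x)$ is a closed convex cone, and $N^C\varphi(x)$ is contained in Clarke's normal cone to $\mathrm{epi}\,\varphi$ at $(x,\varphi(x))$. If $C\ne\emptyset$, the following also hold.*

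(i) *Let $\varphi$ be finite and Lipschitz on an open set $O$ such that, for each compact $Y\subset C$, $x+hY\subset O$ for small $h>0$. Let $\partial^0\varphi(x)$ be the convex hull of the limits of elements of $\partial\varphi(x')$ as $x'\to x$ in $O$. Then*

$$N^C\varphi(x)\subset\{\lambda(\xi,-1)\mid\lambda\ge0,\ \xi\in\partial^0\varphi(x)\}.$$

(ii) *Let $\Delta_h$ converge to a real function $W$, locally uniformly on $C$, as $h\to0^+$. If $W$ is of class $C^1$, then $\partial^C\varphi(x)=\overline{\mathrm{co}}\,\nabla W(C)$. If $W$ is concave, then $\partial^C\varphi(x)\subset\partial_+^C\varphi(x)$.*

**Proof.** The set $T^C\varphi(x)$ is a cone, and it is closed because $L_{\mathbf h}$ is closed and $\Omega$ is open. Let $v_1,v_2$ belong to it, and let $w\in L_{\mathbf h}\cap\Omega$ and $w+s(v_1+v_2)\in\Omega$. The segment joining these two points is a compact subset of $\Omega$. For large $N$ we can therefore pass from one to the other inside $\Omega$ by alternate steps $sv_1/N$ and $sv_2/N$. Each step preserves $L_{\mathbf h}$, which proves convexity.

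A Clarke tangent vector $v$ satisfies $L_{\mathbf h}+sv\subset L_{\mathbf h}$, by the sequential definition of Clarke's tangent cone. Taking polars gives the second assertion.

(i) Let $\beta\ge\max\{\langle\xi,v\rangle\mid\xi\in\partial^0\varphi(x)\}$. If $\zeta_k\to\zeta\in C$ and $\zeta+sv\in C$, Lebourg's theorem gives $\Delta_{h_k}(\zeta_k+sv)\le\Delta_{h_k}(\zeta_k)+s\beta+o(1)$. Hence $(v,\beta)\in T^C\varphi(x)$. As $\partial^0\varphi(x)$ is nonempty, compact and convex, the result follows by polarity.

(ii) In both cases $W$ is continuous, so $L_{\mathbf h}\cap\Omega=\mathrm{epi}\,W$ for every $\mathbf h$. Thus $(v,\beta)\in T^C\varphi(x)$ if and only if $W(\zeta+sv)\le W(\zeta)+s\beta$ whenever $s\ge0$ and $\zeta,\zeta+sv\in C$. For $W$ of class $C^1$ this means $\beta\ge\sup_C\langle\nabla W,v\rangle$, which gives the formula.

If $W$ is concave, it is superadditive, being positively homogeneous. Then $(-v,-W(v))\in T^C\varphi(x)$ for all $v\in C$. Hence $\langle\xi,v\rangle\ge W(v)=D_\downarrow\varphi(x)(v)$ for $\xi\in\partial^C\varphi(x)$. □

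In particular, if $\lambda=1$ and $V(t,\cdot)$ is differentiable at $\bar x(t)$ along a nonempty cone $C(t)$, then (1.4) determines $q(t)$ completely, including its component normal to the constraint.

## 3. Relationship between the Multipliers and the Value Function

We first obtain approximate multipliers and then pass to the limit. Let $0<\epsilon<r$. Consider $(\lambda,p,\mu,\nu)$ with $\lambda\ge0$, $\mu\ge0$ and

$$\lambda+\|p\|_\infty+\|\mu\|=1,\qquad\nu(t)\in G_\epsilon(t)\quad\mu\text{-a.e.},$$

and define $q$ and $Q$ by the formulas of Definition 2.1. We call it an *$\epsilon$-multiplier* if there are an arc $y=(x,z)$ with $\|y-\bar y\|\le\epsilon$ and a set $J$ of measure at most $\epsilon$ such that:

- $y(T)\in\mathrm{epi}\,\psi$ and $(-q(T+),-\lambda)\in N_{\mathrm{epi}\,\psi}(y(T))$;
- $p'=0$ a.e. on $J$;
- almost everywhere outside $J$, $x'\in F(t,x)$ and

$$\begin{aligned}&p'\in\mathrm{co}\{\xi\mid(\xi,q)\in N_{\mathrm{Graph}\,F(t,\cdot)}(x,x')+\{0\}\times\epsilon B\},\\&\langle q,v-x'\rangle\le\epsilon|v-x'|\quad\forall v\in F(t,x).\end{aligned} \tag{3.1}$$

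Convergence of such quadruples means convergence of $\lambda$, uniform convergence of $p$, and weak* convergence of the measures $\mu$ and $\nu\mu$. It is metrizable, since the measures are bounded. Let $\mathcal M$ be the set of multipliers with $\lambda+\|p\|_\infty+\|\mu\|=1$. Its elements are $\epsilon$-multipliers for every $\epsilon$.

**Lemma 3.1.** *Let $\epsilon_j\to0$. Every sequence of $\epsilon_j$-multipliers has a subsequence converging to an element of $\mathcal M$. Along this subsequence, if $s_j\to t$ and $q_j^*\in Q_j(s_j)$, then $(q_j^*)$ is bounded and its cluster points belong to $Q(t)$. In particular, $\mathcal M$ is compact.*

**Proof.** We have $|q_j|\le1+l$ and $|p_j'|\le\kappa(|q_j|+\epsilon_j)$. Passing to a subsequence, we may suppose that $\lambda_j\to\lambda$, $p_j\to p$ uniformly, $p_j'\to p'$ weakly in $L^1$, and $\mu_j\to\mu$, $\sigma_j:=\nu_j\mu_j\to\sigma$ weakly*. We may also suppose that $x_j'\to\bar x'$ a.e. and $\sum\epsilon_j<\infty$. The normalization is preserved. Since $|\sigma|\le l\mu$, we can write $\sigma=\nu\mu$. Moreover $q_j(T+)\to q(T+)$, and $q_j(t)\to q(t)$ whenever $\mu(\{t\})=0$.

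Fix $t$. Take a small $\rho>0$ such that $t\pm\rho$ are not atoms of $\mu$, and put $I=[t-\rho,t+\rho]\cap[t_0,T]$. By (2.1), $\nu_j\in G_{2\rho}(t)$ $\mu_j$-a.e. on $I$ for large $j$. Hence $\sigma(I)/\mu(I)\in G_{2\rho}(t)$ if $\mu(I)>0$. Differentiation of measures gives $\nu(t)\in G(t)$ $\mu$-a.e. For the same reason, for large $j$,

$$q_j^*-p_j(s_j)-\sigma_j([t_0,t-\rho))\in\mu_j(I)\,\mathrm{co}(G_{2\rho}(t)\cup\{0\}).$$

Letting $j\to\infty$ and then $\rho\to0$ proves the assertion on $(q_j^*)$.

Almost every $t$ lies in only finitely many of the sets $J_j$. At such a time, the sets whose convex hulls appear in (3.1) are uniformly bounded. The limiting normal cone has closed graph, so for a.e. $t$ their upper limit lies in

$$\{\xi\mid(\xi,q(t))\in N_{\mathrm{Graph}\,F(t,\cdot)}(\bar x(t),\bar x'(t))\}.$$

Mazur's theorem now gives the adjoint inclusion. The final condition also follows from closedness of the graph. By (H1), each $v\in F(t,\bar x(t))$ is a limit of points of $F(t,x_j(t))$, so the second line of (3.1) gives the maximum condition. □

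A *modification* consists of finitely many nondegenerate compact intervals $J_i\subset[t_0,T]$ with disjoint interiors, points $\tau_i\in J_i$, and closed convex cones $\Theta_i\subset\mathbf R^{n+1}$. For $y=(x,z)$ we then set

$$\tilde F(t,y)=\begin{cases}\bar y'(t)-\Theta_i&\text{if }t\in\mathrm{int}\,J_i,\\F(t,x)\times\{0\}&\text{otherwise,}\end{cases}$$

$$\tilde g(t,x)=\max\Big(\{g(t,x)\}\cup\{\langle\gamma,x-\bar x(t)\rangle\mid\gamma\in G(\tau_i)\text{ for some }i\text{ with }t\in J_i\}\Big).$$

These data satisfy (H1) and (H2). Moreover $\bar y'\in\tilde F(t,\bar y)$ and $\tilde g(t,\bar x(t))\le0$. The next lemma is in the spirit of the multidirectional mean value inequality of [10].

**Lemma 3.2.** *Let $R\ge1$, $0<\epsilon<\min(1,r)$, $\eta=\epsilon/(8R)$ and $0<h\le\eta^2$. Let $Z\subset RB\subset\mathbf R^{n+1}$ be nonempty, compact and convex. For any modification of total length at most $\epsilon/2$, at least one of the following holds.*

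(a) *The inclusion $y'\in\tilde F(t,y)$ has a solution $y=(x,z)$ such that*

$$y(t_0)\in\bar y(t_0)+hZ,\quad y(T)\in\mathrm{epi}\,\psi,\quad\|y-\bar y\|\le h/\eta,\quad\tilde g(t,x(t))\le-\eta h\ \ \forall t.$$

(b) *There is an $\epsilon$-multiplier such that*

$$\langle-p(t_0),\zeta\rangle\ge\lambda\alpha-\epsilon\quad\forall(\zeta,\alpha)\in Z$$

*and, for every $i$ and almost every $t\in J_i$,*

$$\langle(-q(t),-\lambda),v\rangle\le\epsilon|v|\quad\forall v\in\Theta_i .$$

**Proof.** Let $X$ be the set of pairs $(y,s)$ such that $s\in[0,h]$, $y'\in\tilde F(t,y)$ a.e., $\|y-\bar y\|\le r/2$ and

$$y(t_0)\in\bar y(t_0)+sZ,\qquad y(T)\in\mathrm{epi}\,\psi,\qquad\tilde g(t,x(t))+\eta s\le0\ \ \forall t .$$

It is closed in $W^{1,1}\times\mathbf R$ and contains $(\bar y,0)$. Ekeland's variational principle, applied to the function $-s$, gives $(y_*,s_*)\in X$ with $\eta\|y_*-\bar y\|\le s_*$ which minimizes

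$$-s+\eta\big(\|y-y_*\|+|s-s_*|\big)$$

on $X$. In particular $\|y_*-\bar y\|\le h/\eta\le\eta<r/2$. If $s_*=h$, then (a) holds.

Suppose that $s_*<h$. Regard $s$ as a state with $s'=0$, and add a state $e$ with $e'=|y'-y_*'(t)|$ and $e(t_0)=0$. Then $(y_*,s_*,0)$ is a $W^{1,1}$-local minimizer of

$$-s(t_0)+\eta\big(|y(t_0)-y_*(t_0)|+|s(t_0)-s_*|+e(T)\big)$$

under the constraints $\tilde g+\eta s\le0$, $y(T)\in\mathrm{epi}\,\psi$ and $(y(t_0)-\bar y(t_0),s(t_0))\in\hat Z$. Here $\hat Z$ is the closed convex cone generated by $Z\times\{1\}$.

Apply Theorem 1.1 and write $P=(p,\lambda,p_s,p_e)$ and $\gamma=(\nu,0,\eta,0)$. The dynamics do not depend on $(z,s,e)$, so $\lambda$, $p_s$ and $p_e$ are constant. The conditions at $T$ are

$$(-q(T+),-\lambda)\in N_{\mathrm{epi}\,\psi}(y_*(T)),\qquad p_s=-\eta\|\mu\|,\qquad p_e=-c\eta .$$

Hence $\lambda\ge0$. Every normal to $\hat Z$ lies in the negative polar cone of $\hat Z$. Pairing the condition at $t_0$ with $(\zeta,\alpha,1)$, where $(\zeta,\alpha)\in Z$, we obtain

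$$\langle p(t_0),\zeta\rangle+\lambda\alpha-\eta\|\mu\|\le c(\eta R+\eta-1)\le-c/2. \tag{3.2}$$

Thus $c\le2R(\lambda+\|p\|_\infty+\|\mu\|)$. The sum in parentheses is positive, since otherwise $c$, $P$ and $\mu$ would all vanish. We normalize it to $1$. Then $c\eta\le\epsilon$, and (3.2) gives the first inequality in (b).

Condition (ii) of Theorem 1.1 reads

$$\langle(q(t),\lambda),v-y_*'(t)\rangle\le c\eta|v-y_*'(t)|\quad\forall v\in\tilde F(t,y_*(t)).$$

Outside $J=\bigcup J_i$ this gives the second line of (3.1). On $J_i$ it gives the second inequality in (b), because $y_*'(t)-\Theta_i\subset\tilde F(t,y_*(t))$.

On $J$ the dynamics do not depend on the state, so $p'=0$ there. For $t\notin J$, let $(\xi,q,\beta)$ be a proximal normal to

$$\{(x,v,|v-x_*'(t)|)\mid v\in F(t,x)\}$$

at the point above $(x,v)$. Up to a quadratic term, $(x,v)$ minimizes the function $(\tilde x,\tilde v)\mapsto-\langle\xi,\tilde x\rangle-\langle q,\tilde v\rangle-\beta|\tilde v-x_*'(t)|$ on $\mathrm{Graph}\,F(t,\cdot)$. By the sum rule,

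$$(\xi,q)\in N_{\mathrm{Graph}\,F(t,\cdot)}(x,v)+\{0\}\times|\beta|B .$$

This passes to limiting normals. Taking $\beta=-c\eta$ gives the first line of (3.1).

Finally, the points in condition (iv) of Theorem 1.1 satisfy, for large $m$,

$$|t_m-t|<\epsilon/2,\qquad|x_m-\bar x(t_m)|\le\epsilon,\qquad\tilde g(t_m,x_m)\ge-\epsilon .$$

By the rule for the gradient of a maximum, $\partial_x\tilde g(t_m,x_m)$ lies in the convex hull of the sets $G(\tau_i)$ with $t_m\in J_i$ and, if $g=\tilde g$ at that point, of $\partial_xg(t_m,x_m)$. All these sets lie in $G_\epsilon(t)$, by (2.1) and the definition of $G_\epsilon$. Hence $\nu(t)\in G_\epsilon(t)$ $\mu$-a.e., and (b) holds. □

We first apply these lemmas to the hypoderivatives studied in [14]. For $t<T$, let $E^*(t)$ be the set of $\zeta\in C(t)$ such that $\langle p(t),\zeta\rangle>0$ for every multiplier on $[t,T]$ with $\lambda=0$. Estimates of the following kind are familiar in mathematical programming [5].

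**Theorem 3.3.** *Assume* (H1)–(H3). *For all $t\in[t_0,T)$ and $\zeta\in E^*(t)$,*

$$D_\downarrow V_x(t,\bar x(t))(\zeta)\le\sup\{\langle-p(t),\zeta\rangle\mid(1,p,\mu,\nu)\text{ is a multiplier on }[t,T]\}.$$

*If $t\in\mathcal R$, the same bound holds for $D_\downarrow V(t,\bar x(t))(a,a\bar x'(t)+\zeta)$, for every $a\in\mathbf R$.*

**Proof.** Let $\alpha$ be a real number smaller than one of these hypoderivatives. There are $h_k\to0^+$, $s_k\to t$ and $\zeta_k\to\zeta$ with

$$V(s_k,\bar x(s_k)+h_k\zeta_k)>\bar z+h_k\alpha .$$

By Lemma 2.3 (ii) and the monotonicity of $V$ along solutions, we may replace $s_k$ by $t$ whenever $s_k<t$, changing $\zeta_k$ by $o(1)$.

Fix $\epsilon$. For large $k$ apply Lemma 3.2 on $[t,T]$ with $h=h_k$, $Z=\{(\zeta_k,\alpha)\}$, $J_1=[t,s_k]$, $\tau_1=t$ and $\Theta_1=\{0\}$. If $s_k=t$, use no interval. In case (a) we would have $y(s_k)=\bar y(s_k)+h_k(\zeta_k,\alpha)\in A(s_k)$, contrary to the inequality above. So (b) holds.

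Letting $\epsilon\to0$ and $k\to\infty$, Lemma 3.1 gives a multiplier on $[t,T]$ with $\langle-p(t),\zeta\rangle\ge\lambda\alpha$. Since $\zeta\in E^*(t)$, we have $\lambda>0$. Dividing by $\lambda$ shows that the supremum is at least $\alpha$. □

**Remark 3.4.** For continuously differentiable data, Theorem 3.3 contains Theorems 3.4 and 3.5 of [14]. Let $w$ solve $w'=\frac{\partial f}{\partial x}(s,\bar x,\bar u)w$ with $w(t)=\zeta$. Those theorems bound the two hypoderivatives by $\langle\nabla\psi(\bar x(T)),w(T)\rangle$. As the proofs in [14] show, their hypotheses and their choice of $\zeta$ imply $\langle\nabla_xg,w\rangle<0$ on $S\cap[t,T]$.

Apply Theorem 3.3 to $F=\{f(s,x,\bar u(s))\}$, whose value function majorizes $V$ and agrees with it along $\bar x$. Integration by parts gives, for every multiplier on $[t,T]$,

$$\langle-p(t),w(t)\rangle=\lambda\langle\nabla\psi(\bar x(T)),w(T)\rangle+\int_{[t,T]}\langle\nabla_xg(s,\bar x(s)),w(s)\rangle\,d\mu(s). \tag{3.3}$$

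The integral is negative unless $\mu=0$, and $\lambda=0$ forces $\mu\ne0$. Hence $\zeta\in E^*(t)$, and our bound is at most that of [14].

In Theorem 3.3 the multiplier depends on the time and on the direction. We now find one multiplier which serves along the whole trajectory.

**Theorem 3.5.** *Assume* (H1)–(H3). *Let $Z\subset\mathbf R^{n+1}$ be a nonempty compact convex set such that*

$$\limsup_{h\to0^+}\ \frac1h\min_{w\in Z}\mathrm{dist}\big(\bar y(t_0)+hw,\ \mathrm{epi}\,V(t_0,\cdot)\big)>0. \tag{3.4}$$

*Then there is a multiplier $(\lambda,p,\mu,\nu)$ with the following properties.*

(i) *$\langle-p(t_0),\zeta\rangle\ge\lambda\alpha$ for all $(\zeta,\alpha)\in Z$.*

(ii) *For every $t\in[t_0,T]$ there is $q_t\in Q(t)$ with*

$$(-q_t,-\lambda)\in N^{C(t)}V_x(t,\bar x(t)).$$

(iii) *For every $t\in\mathcal R$ there is $\hat q_t\in Q(t)$ with*

$$\big(\langle\hat q_t,\bar x'(t)\rangle,-\hat q_t,-\lambda\big)\in N^{\mathcal C(t)}V(t,\bar x(t)).$$

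*In particular* (1.4) *and* (1.5) *hold. If $V(t_0,\cdot)$ is calm at $x_0$ with constant $M$, one may take $Z=B\times\{-M-1\}$, and* (i) *becomes $|p(t_0)|\le(M+1)\lambda$.*

**Proof.** Set $\Theta(t)=T^{C(t)}V_x(t,\bar x(t))$. For $t\in\mathcal R$ set

$$\Theta'(t)=\mathrm{cl}\{v-\beta\bar y'(t)\mid(\beta,v)\in T^{\mathcal C(t)}V(t,\bar x(t))\},$$

where $\beta\in\mathbf R$ is the time component. For $t\notin\mathcal R$ set $\Theta'(t)=\Theta(t)$. These are closed convex cones. Properties (ii) and (iii) say that $(-Q(t))\times\{-\lambda\}$ meets the negative polar cone of $\Theta(t)$ and that of $\Theta'(t)$.

By Lemma 3.1, for fixed $t$ each of these two requirements defines a closed subset of the compact space $\mathcal M$. So does (i). By the finite intersection property, it is enough to satisfy (i) together with the requirements at finitely many times $t_0<t_1<\dots<t_N=T$.

By (3.4) there are $h_k\to0^+$ and $c_0>0$ such that

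$$\mathrm{dist}(\bar y(t_0)+h_kw,A(t_0))\ge c_0h_k\quad\forall w\in Z,\ \forall k. \tag{3.5}$$

Put $a_i^k=\max(t_0,t_i-\sqrt{h_k})$ and $b_i^k=\min(T,t_i+\sqrt{h_k})$. For large $k$ consider the modification consisting of

- the intervals $[a_i^k,t_i]$ with cone $\Theta(t_i)$ and point $t_i$, for $i\ge1$;
- the intervals $[t_i,b_i^k]$ with cone $\Theta'(t_i)$ and point $t_i$, for $i\le N-1$.

Fix $R\ge1$ with $Z\subset RB$, and fix $\epsilon$ and $\eta$ as in Lemma 3.2. We claim that alternative (a), with $h=h_k$, fails for all large $k$.

Suppose not. Along a subsequence there are arcs $y_k=(x_k,z_k)$ as in (a). The functions $(y_k-\bar y)/h_k$ are bounded by $1/\eta$. We may suppose that their values at $a_i^k$, $t_i$ and $b_i^k$ converge, and we call the limits $w_i^-$, $w_i$ and $w_i^+$. The inequality $\tilde g\le-\eta h_k$ shows that these three vectors lie in $\Omega_i=C(t_i)\times\mathbf R$. The definition of $\tilde F$ gives

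$$w_i-w_i^+\in\Theta'(t_i),\qquad w_i^--w_i\in\Theta(t_i). \tag{3.6}$$

Also $w_0\in Z$.

For a sequence of times $(s_k)$ define the closed set

$$L[s_k]=\{w\mid\mathrm{dist}(\bar y(s_k)+h_kw,A(s_k))=o(h_k)\}.$$

For the constant sequence $t_i$, this is the set $L_{\mathbf h}$ of Definition 2.4 for $V(t_i,\cdot)$ at $\bar x(t_i)$. Lemma 2.3 (ii) and the monotonicity of $V$ along solutions give

$$L[s_k']\cap\Omega_i\subset L[s_k]\quad\text{if }s_k,s_k'\to t_i\text{ and }s_k\le s_k'\text{ for large }k. \tag{3.7}$$

Since $y_k(T)\in\mathrm{epi}\,\psi$ and $g(T,x_k(T))\le0$, we have $w_N^+\in L[b_N^k]$. We carry this information backwards in three steps.

*1st step: if $w_i^+\in L[b_i^k]$, then $w_i\in L[t_i]$.*

If $t_i\notin\mathcal R$, then $w_i^+\in L[t_i]$ by (3.7), and we conclude by (3.6) and the definition of $\Theta(t_i)$.

Let $t_i\in\mathcal R$. Since $L[t_i]$ is closed and $\Omega_i$ is open, by (3.6) it is enough to prove that

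$$w:=w_i^++v-\beta\bar y'(t_i)\in L[t_i]$$

whenever $(\beta,v)\in T^{\mathcal C(t_i)}V(t_i,\bar x(t_i))$ and $w\in\Omega_i$. Let $\hat L$ be the set $L_{\mathbf h}$ for $V$ at $(t_i,\bar x(t_i))$, and put $a=1-\beta$. For large $k$ we have $t_i+ah_k\le b_i^k$, so $w_i^+\in L[t_i+ah_k]$ by (3.7). As $\bar y$ is differentiable at $t_i$, it follows that

$$(a,\,w_i^++a\bar y'(t_i))\in\hat L\cap(\mathcal C(t_i)\times\mathbf R).$$

Adding $(\beta,v)$ gives the vector $(1,w+\bar y'(t_i))$. It lies in $\mathcal C(t_i)\times\mathbf R$, hence in $\hat L$. Therefore $w\in L[s_k]$ for some sequence $s_k=t_i+h_k+o(h_k)$. Since $s_k\ge t_i$ for large $k$, (3.7) gives $w\in L[t_i]$.

*2nd step: if $w_i\in L[t_i]$, then $w_i^-\in L[a_i^k]$.*

By (3.6) and the definition of $\Theta(t_i)$ we have $w_i^-\in L[t_i]$, and (3.7) applies.

*3rd step: if $i\ge1$ and $w_i^-\in L[a_i^k]$, then $w_{i-1}^+\in L[b_{i-1}^k]$.*

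There are points $(\xi_k,\omega_k)\in A(a_i^k)$ at distance $o(h_k)$ from $y_k(a_i^k)$. On $[b_{i-1}^k,a_i^k]$ the function $z_k$ is constant and $x_k'\in F(t,x_k)$. Filippov's theorem gives a solution $\hat x_k$ of $x'\in F(t,x)$ on this interval with $\hat x_k(a_i^k)=\xi_k$ and $\sup|\hat x_k-x_k|=o(h_k)$. For large $k$,

$$g(t,\hat x_k(t))\le-\eta h_k+o(h_k)<0$$

on the whole interval. Hence $(\hat x_k(b_{i-1}^k),\omega_k)\in A(b_{i-1}^k)$. This point is at distance $o(h_k)$ from $y_k(b_{i-1}^k)$, which completes the step.

By descending induction, $w_0\in L[t_0]$. As $w_0\in Z$, this contradicts (3.5) and proves the claim.

We can now choose $\epsilon_j\to0$ and $k_j\to\infty$ for which alternative (b) holds. By Lemma 3.1, a subsequence of the corresponding $\epsilon_j$-multipliers converges to an element of $\mathcal M$, and this element satisfies (i).

Consider one of the intervals adjacent to $t_i$. For each $j$ choose in it a time $s_j$ at which the second inequality of (b) holds. Then $s_j\to t_i$. By Lemma 3.1, a cluster point $q^*$ of $q_j(s_j)$ belongs to $Q(t_i)$, and $(-q^*,-\lambda)$ lies in the negative polar of the cone attached to that interval. This gives both requirements at every $t_i$, since $\Theta'=\Theta$ at $t_0$ and at $T$. Thus (i)–(iii) are proved.

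Relations (1.4) and (1.5) follow from the definition of $Q$ and the maximum condition. Finally, let $V(t_0,\cdot)$ be calm and $Z=B\times\{-M-1\}$. For small $h$, a point of $A(t_0)$ within $\delta h$ of $\bar y(t_0)+hZ$ would give $-M-1+\delta\ge-M(1+\delta)$. This is false for $\delta<1/(M+1)$, so (3.4) holds. □

We next discuss normality and the necessity of a condition at the initial point. Consider the qualification

**(N)** no multiplier satisfies both $\lambda=0$ and $p(t_0)=0$.

By Gronwall's lemma, (N) holds if $S=\emptyset$, whatever the final constraint. It also holds for smooth data, with multipliers as in Remark 2.2, under hypothesis (3.3) of [14] alone. That hypothesis provides a linearized solution $w$ with $\langle\nabla_xg,w\rangle<0$ on $S$. If $\lambda=0$ and $p(t_0)=0$, our identity (3.3) then gives $\mu=0$, and so $p=0$.

**Corollary 3.6.** *Assume* (H1)–(H3) *and* (N). *There is a multiplier satisfying* (ii) *and* (iii) *of Theorem 3.5 with $(\lambda,q_{t_0})\ne0$ if and only if*

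$$D^\flat_\uparrow V_x(t_0,x_0)(\zeta)>-\infty\quad\text{for some }\zeta\in C(t_0). \tag{3.8}$$

*If $V(t_0,\cdot)$ is calm at $x_0$, one can take $\lambda=1$. Then*

$$-q(t)\in\partial^{C(t)}V_x(t,\bar x(t))$$

*for all but countably many $t$, and*

$$\big(H(t,\bar x(t),q(t)),-q(t)\big)\in\partial^{\mathcal C(t)}V(t,\bar x(t))\quad a.e.$$

**Proof.** Suppose that (3.8) holds and choose a real $\alpha<D^\flat_\uparrow V_x(t_0,x_0)(\zeta)$. Then $Z=\{(\zeta,\alpha)\}$ satisfies (3.4). Take the multiplier of Theorem 3.5, and suppose that $\lambda=0$ and $q_{t_0}=0$. By (N), $p(t_0)\ne0$. Hence $-p(t_0)=\theta\gamma$ with $\theta>0$ and $\gamma\in G(t_0)$. This gives $\langle-p(t_0),\zeta\rangle<0$, contrary to (i).

If (3.8) fails, every set $L_{\mathbf h}$ for $V(t_0,\cdot)$ contains $C(t_0)\times\mathbf R$. Then $\Theta(t_0)=\mathbf R^{n+1}$, and (ii) forces $(\lambda,q_{t_0})=0$.

In the calm case $|p(t_0)|\le(M+1)\lambda$, so $\lambda>0$ by (N). □

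In the Lipschitz case (N) is not needed, because normality follows from the sensitivity relation itself.

**Corollary 3.7.** *Assume* (H1)–(H3). *Suppose that $0\notin G(t)$ for all $t$, that $\psi$ is Lipschitz near $\bar x(T)$, and that $V(t_0,\cdot)$ is calm at $x_0$. Suppose also that, for almost every $t$, $V$ is finite and Lipschitz on the intersection of $\{g<0\}$ with a neighbourhood of $(t,\bar x(t))$. Then* (ii) *and* (iii) *of Theorem 3.5 hold for a multiplier with $\lambda=1$, and almost everywhere*

$$-q(t)\in\partial^0V_x(t,\bar x(t)),\qquad\big(H(t,\bar x(t),q(t)),-q(t)\big)\in\partial^0V(t,\bar x(t)),$$

*where $\partial^0$ is formed with limits from $\{g<0\}$.*

**Proof.** Take the multiplier of Theorem 3.5 with $|p(t_0)|\le(M+1)\lambda$. By Lemma 2.3 (i), Proposition 2.5 (i) applies to $V(t,\cdot)$ and to $V$ for almost every $t\in\mathcal R$. It therefore suffices to show that $\lambda>0$.

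If $\lambda=0$, that proposition gives $q=0$ a.e. Then $p'=0$, so $p\equiv p(t_0)=0$. Also $q(T+)=0$, because $\psi$ is Lipschitz. It follows that $\nu\mu=0$. Since $0\notin G(t)$, we get $\mu=0$, which is impossible for a multiplier. □

Corollary 3.7 covers a constraint $x\in K$ under the inward pointing conditions of [2]. These conditions make $V$ locally Lipschitz on $[t_0,T]\times K$ and give Clarke's tangent cones to $K$ nonempty interior. Take for $g$ the oriented distance to $K$. Near a boundary point it decreases at a positive rate in each direction interior to the tangent cone. Hence $\partial g$ lies in Clarke's normal cone and does not contain $0$.

We end with two examples. In the first, neither Corollary 3.7 nor the invariance hypothesis of [14] is available, and Corollary 3.6 selects among the multipliers.

**Example 3.8.** On $[0,2]$ minimize $x_3(2)$ subject to

$$x_1'=x_2,\qquad x_2'=u\in[-1,0],\qquad x_3'=-x_1,\qquad x_1\le0,\qquad x(0)=0 .$$

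Since $V(t,x)\ge x_3$, the arc $\bar x=0$ is optimal and $V(0,\cdot)$ is calm at $0$. The linearized solution $(-1,0,t)$ shows that (N) holds. The constraint is of second order, and no velocity at $0$ points inward. Moreover $V(t,x)=+\infty$ if $t<2$ and $x_1=0<x_2$.

Fix $t<2$ and put $\theta=2-t$. Here $C(t)=\{\zeta\mid\zeta_1<0\}$. The first component of a solution starting from $x$ at time $t$ is at most $\min(0,x_1+sx_2)$ at time $t+s$. If $x_1\le-x_2^2/2$, this bound is attained up to $x_2^2/2$. Indeed, if $x_2\le0$, take $u=0$. If $x_2>0$, take $u=0$ until the first component reaches $-x_2^2/2$, then $u=-1$ until the second vanishes, and then $u=0$. Hence, locally uniformly on $C(t)$,

$$\frac{V(t,h\zeta)}h\longrightarrow W(\zeta)=\zeta_3+\int_0^\theta(-\zeta_1-s\zeta_2)^+\,ds .$$

The function $W$ is of class $C^1$ on $C(t)$, and its gradients are the vectors $(-\tau,-\tau^2/2,1)$ with $0<\tau\le\theta$. By Proposition 2.5 (ii), the partial relation of Corollary 3.6 says that

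$$q_3=-1,\qquad q_1(t)^2\le2q_2(t)\le(2-t)q_1(t). \tag{3.9}$$

The multipliers with $\lambda=1$ are given by $q_3=-1$, $q_1(t)=2-t-\mu([t,2])$ and $q_2(t)=\int_t^2q_1$, with the sole restriction $q_2\ge0$. The choice $\mu=0$ satisfies (3.9). The unit mass at $t=1$ also gives a multiplier, but it violates (3.9) for all $t\in(0,1)$.

Finally, $\partial_+^{C(t)}V_x(t,0)$ is empty. An element $\xi$ would satisfy $\langle\xi,\cdot\rangle\ge W$ on the closure of $C(t)$, and the directions $(0,\pm1,0)$ would give $0\le\xi_2\le-\theta^2/2$. So the superdifferential inclusion of [14] fails, for every choice of the vector, when its invariance hypothesis is dropped.

The second example shows that a condition at the initial point is needed even if one is content with Clarke's normal cone.

**Example 3.9.** On $[0,2]$ take $F=\{0\}\times[0,1]$, $g\equiv-1$, $x_0=0$ and $\psi(x)=-(x_2-1)^+\sqrt{|x_1|}$. Every solution starting from $0$ has zero cost, so $\bar x=0$ is optimal. Since $\psi$ vanishes near $0$, every multiplier has $q=0$ and $\lambda>0$. For $t<1$ and $x$ near $0$,

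$$V(t,x)=-(x_2+1-t)\sqrt{|x_1|}.$$

Thus (3.8) fails. Clarke's normal cone to $\mathrm{epi}\,V(t,\cdot)$ at the origin is $\mathbf R\times\{0\}\times\{0\}$, and it does not contain $(-q(t),-\lambda)$ for any $t<1$.
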